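# Optimal Branch-and-Bound Trees for the Coordinate Optimality Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of branch-and-bound trees for the Coordinate Optimality Reformulation (CORe) of convex programs with indicators. When $n$ indicator-controlled variables interact through $m$ continuous variables, the best known bound is $O(n^{m+1})$ nodes. We give a randomized branching rule for the same formulation that generates $O(n^m)$ nodes in expectation for fixed $m\ge2$, and $O(n\log n)$ nodes for $m=1$. Both bounds are optimal. In fact, we determine the worst-case tree size, up to constants, for every coupling matrix of fixed rank. The lower bound $\Omega(n^m)$ persists under arbitrary disjunctions, optimality-preserving cuts and perspective strengthening. We obtain the same exponent for robust single-index models, and characterize the sparsity graphs on which CORe always has polynomial-size trees.

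**Mathematics Subject Classification:** 90C11, 90C20, 52C35

## 1 Introduction

This paper concerns quadratic programs in which $n$ indicator-controlled variables are coupled only through $m$ free variables:

$$
\min_{x\in\mathbb R^n,\ y\in\mathbb R^m,\ z\in\{0,1\}^n}\ \tfrac12x^\top Dx+\tfrac12y^\top Gy+x^\top Fy+a^\top x+b^\top y+\lambda^\top z
\quad\text{s.t. }x_i(1-z_i)=0\ \ \forall i. \tag{1}
$$

The objective is convex, $D\succ0$ is diagonal, and $\lambda\ge0$. We treat two related models at the same time. One is the general quadratic model

$$
\min_{x\in\mathbb R^n,\ z\in\{0,1\}^n}\ \tfrac12x^\top Qx+c^\top x+\lambda^\top z\quad\text{s.t. }x_i(1-z_i)=0\ \ \forall i, \tag{2}
$$

with $Q\succeq0$ and $Q_{ii}>0$. The other is the robust single-index model

$$
\min_{\theta\in\mathbb R^d,\ z\in\{0,1\}^n}\ \sum_{i=1}^n\ell_i\big(f(\langle\phi_i,\theta\rangle)\big)(1-z_i)+\tfrac1d\|\theta\|^2+\lambda^\top z, \tag{3}
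$$

with convex nonnegative losses $\ell_i$ and a monotone link $f$.

In each model, the better value of $z_i$ is found by comparing an affine score with two thresholds. Xu, Fattahi, Gómez and Küçükyavuz [14] impose these comparisons as constraints and call the result CORe. For fixed $m$ and $d$, they bound its branch-and-bound tree by $O(n^{m+1})$ nodes for (1) and $O(n^{d+1})$ nodes for (3).

The thresholds in (1) create only $O(n^m)$ cells. The extra factor $n$ pays for branchings that have a single feasible child. We show that a suitable rule shares these branchings among the cells, at a constant cost per cell plus $O(n\log n)$ in total.

### 1.1 Contributions

- **An upper bound with the optimal exponent.** Our rule needs $O(n^m+n\log n)$ nodes in expectation for (1), and $O(n^d+n\log n)$ for (3). Every branching is counted. The same bound covers the linear feasibility tests that the rule performs (Theorem 1).

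- **Matching lower bounds.** If $F$ has fixed rank, no zero row and $\kappa(F)$ row bases, the worst-case size of a smallest tree is $\Theta(\kappa(F)+n\log n)$ (Theorem 2). General disjunctions, optimality-preserving cuts and perspective terms cannot lower the exponent $m$ (Theorem 3).

- **Arbitrary sparsity graphs.** For (2), the worst-case size of a smallest tree lies between $\sigma$ and $O(\sigma^{10}+n\log n)$. Here $\sigma$ is the largest product of the sizes of disjoint stars in the sparsity graph (Theorem 4).

- **Running time.** For fixed $m$, problem (1) can be solved in $O(\prod_j(1+\Delta_j)+n\log n)$ operations, where $\Delta_j$ counts the nonzeros in column $j$ of $F$ (Appendix A). The algorithm of [14] takes $O(n^{m+1})$.

### 1.2 Related Work

**Tree size under optimality constraints.** The closest results are Propositions 4 and 5 of [14], and the earlier $O(n^{d+1})$ bound of Meng, Gómez and Mazumder [11] for penalized least trimmed squares. Both papers multiply the number of cells by the depth of the tree. Their bounds cover broad classes of branching rules, whereas ours is for a specific rule. As in [14], we may branch on any unfixed variable; the statement in [11] uses fractional variables only.

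**Hyperplane arrangements.** Lemma 2 below is a form of the zone theorem [3, 7, 8]; see also [1]. Its proof follows the classical planar argument and the induction of Edelsbrunner, Seidel and Sharir [8]. We run that induction against a count of independent sets. This yields a dimension-free constant and sensitivity to dependencies among the normals. Random insertion orders are standard in computational geometry [5], and our rule resembles the random space partitions of Paterson and Yao [12]. Rada and Černý [13] enumerate cells by a tree of sign vectors. Liu and Jiang [10] traverse arrangements to minimize sums of truncated convex functions.

**Lower bounds and specialized methods.** Averaging two points in one leaf is a familiar way to bound tree size from below; see, for example, [6]. Our lower bounds concern branch-and-bound only. They do not apply to the parametric algorithms [2] or decision diagrams [4] available for structured matrices.

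### 1.3 Outline

Section 2 presents the rule and proves the upper bound. Section 3 gives lower bounds for quadratic programs and treats general sparsity graphs. Section 4 covers single-index models, and Section 5 lists open questions.

## 2 A Branching Rule for CORe

### 2.1 The Formulation and the Rule

Each coordinate has a score $g_i$ and an off-interval $[\alpha_i,\beta_i]$. The scores are affine in a vector $u$. We call their coefficient matrix $A$ the *score matrix*.

| Model | $u$ | $g_i(u)$ | $[\alpha_i,\beta_i]$ | $A$ |
|---|---|---|---|---|
| (1) | $y$ | $F_iy+a_i$ | endpoints $\pm\sqrt{2\lambda_iD_{ii}}$ | $F$ |
| (2) | $x$ | $c_i+\sum_{j\ne i}Q_{ij}x_j$ | endpoints $\pm\sqrt{2\lambda_iQ_{ii}}$ | $Q-\operatorname{diag}(Q)$ |
| (3) | $\theta$ | $\langle\phi_i,\theta\rangle$ | $\{t:\ell_i(f(t))\le\lambda_i\}$ | rows $\phi_i^\top$ |

CORe [14] introduces binary *regime variables* $z_i^+,z_i^-$ and the constraints

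$$
\begin{gathered}
z_i=z_i^++z_i^-\le1,\qquad g_i=g_i^0+g_i^++g_i^-,\qquad \alpha_i(1-z_i)\le g_i^0\le\beta_i(1-z_i),\\
\beta_iz_i^+\le g_i^+\le U_iz_i^+,\qquad L_iz_i^-\le g_i^-\le\alpha_iz_i^-.
\end{gathered}\tag{4}
$$

In the quadratic models it also sets $x_i=-(g_i^++g_i^-)/d_i$, where $d_i$ is $D_{ii}$ or $Q_{ii}$. The big-$M$ bounds on $x_i$ can then be absorbed into $L_i$ and $U_i$. In (3), as in [14], the off-interval is taken to be nonempty and closed, and a regime variable is omitted if its threshold is infinite.

We assume that the optimal value $\mathrm{OPT}$ is attained, and that the artificial bounds are large enough to hold strictly at every optimal solution.

The *pattern* of a point $u$ sets $z_i^+=1$ exactly when $g_i(u)>\beta_i$, and $z_i^-=1$ exactly when $g_i(u)<\alpha_i$. The *region* $P_v$ of a node $v$ consists of the points whose pattern agrees with the variables fixed at $v$.

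**Lemma 1.** *Some optimal solution has regime variables equal to the pattern of its own $u$. Hence nodes with an empty region may be pruned.*

*Proof.* Take an optimal solution with the fewest ones in $z$. If $z_i=0$ and $g_i\notin[\alpha_i,\beta_i]$, switching coordinate $i$ on would lower the objective. If $z_i=1$ and $g_i\in[\alpha_i,\beta_i]$, switching it off would not raise the objective. Both are impossible. ∎

**Remark 1 (Ties).** Suppose $A$ has no zero row, and threshold hyperplanes with a common point always have independent normals. Then any feasible system of weak threshold inequalities is strictly feasible. Thus $P_v=\emptyset$ implies that the relaxation at $v$ is infeasible, and Lemma 1 adds nothing to ordinary pruning. For degenerate data, the cell counts in [11, 14] also need such a convention: $n$ identical coordinates in (1) admit $2^n$ assignments where their score equals a threshold.

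An unfixed regime variable is *forced* at $v$ if it has the same value in the patterns of all points of $P_v$. Deciding this takes two feasibility tests for systems of linear inequalities in $u$, some of them strict.

**Branching rule.** Draw one uniformly random order of the regime variables. At each node $v$:

1. If $P_v=\emptyset$, prune $v$.
2. Otherwise, if some variable is forced, branch on the first forced variable.
3. Otherwise, branch on the first unfixed variable, if there is one.

Further pruning by infeasibility, integrality or bound only deletes subtrees.

Define

$$
N(A)=\sum_I2^{|I|},
$$

where $I$ ranges over the linearly independent sets of rows of $A$, including the empty set.

**Theorem 1.** *On every instance of (1), (2) or (3), the expected number of nodes generated by the rule is at most*

$$
42\,N(A)+4n+16\,n\ln(2n).
$$

*The expected number of feasibility tests obeys the same bound.*

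If $A$ has rank at most $m$, where $1\le m\le n$, then

$$
N(A)\le\sum_{l\le m}2^l\binom nl\le(2en/m)^m.
$$

So the tree has expected size $O(n^m)$ for fixed $m\ge2$, and $O(n\log n)$ for $m=1$. This also covers dense instances of (2) whose off-diagonal part has rank $m$.

### 2.2 Counting Pairs of Facets

A set of hyperplanes is *independent* if its normals are linearly independent. An arrangement $\mathcal H$ is *simple* if every subfamily with a common point is independent. Parallel hyperplanes are allowed. The *rank* of $\mathcal H$ is the rank of its normals, and its *cells* are the components of its complement. A hyperplane $H$ *bounds* a cell $C$ if some point of $H$ lies strictly on the same side as $C$ of every other hyperplane.

For $H\in\mathcal H$, let $\mathcal H^H$ be the arrangement cut out on $H$ by the hyperplanes not parallel to it. If $\mathcal H$ is simple, so is $\mathcal H^H$, and its independent sets correspond to those of $\mathcal H$ that contain $H$. Adding $H$ to $\mathcal H\setminus H$ splits one cell for each cell of $\mathcal H^H$. By induction, a simple arrangement has as many cells as independent sets, a special case of [15].

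Let $Z(\mathcal H)$ count the ordered triples $(C,H',H'')$ in which distinct hyperplanes $H',H''$ bound the cell $C$. Put

$$
\Psi(\mathcal H)=\sum_{I\subseteq\mathcal H\text{ independent}}|I|(|I|-1).
$$

**Lemma 2.** *Let $\mathcal H$ be a simple arrangement of $t\ge1$ hyperplanes. If its rank is one, then $Z(\mathcal H)=2(t-1)$. Otherwise $Z(\mathcal H)\le10\,\Psi(\mathcal H)$.*

*Proof.* In rank one, exactly $t-1$ cells have two bounding hyperplanes.

*Rank two.* Projecting onto the span of the normals, we may work in the plane. Take a line $H\in\mathcal H$ as the horizontal axis. It is crossed by $s\ge1$ lines at distinct points, so it bounds $s+1$ cells above it.

Count the pairs consisting of one of these cells and a nonhorizontal line bounding it from the left. Start with the horizontal lines, and insert the others in the left-to-right order of their crossings with $H$. The first insertion creates one pair.

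When a later line $L$ is inserted, every cell except the rightmost is replaced by its part to the left of $L$, and gains no left boundary. The rightmost cell $C$ is split in two, and its right part gains $L$. An old left boundary of $C$ bounds both parts only if $L$ crosses the corresponding edge. There is at most one such edge, since $L\cap C$ is a segment or ray with one end on $H$. The final count is therefore at most $2s-1$.

The same holds for right boundaries. Each of the $s+1$ cells has at most one horizontal boundary besides $H$. This gives at most $5s-1$ pairs above $H$, and likewise below. Hence at most $10s$ triples have $H'=H$. The values of $s$ sum to $\Psi(\mathcal H)$, which proves this case.

*Rank at least three.* We use induction on $t$. Fix $H$ and consider the triples $(C,H',H'')$ with $H\notin\{H',H''\}$. Replacing $C$ by the cell $\widehat C$ of $\mathcal H\setminus H$ containing it gives a triple of $\mathcal H\setminus H$. Each image has at most two preimages.

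Suppose an image has two preimages. Then $H'$ bounds both halves of $\widehat C$, and the segment joining two witness points on $H'$ meets $H$. The meeting point shows that $H'\cap H$ bounds the cell $\widehat C\cap H$ of $\mathcal H^H$. The same holds for $H''$. So this image determines a triple of $\mathcal H^H$, and different images determine different triples.

Each triple of $\mathcal H$ avoids $t-2$ hyperplanes. Summing over $H$ gives

$$
(t-2)Z(\mathcal H)\le\sum_{H\in\mathcal H}\big[Z(\mathcal H\setminus H)+Z(\mathcal H^H)\big].
$$

All arrangements on the right have rank at least two and fewer than $t$ hyperplanes, so the induction hypothesis applies. An independent set of size $l$ contributes

$$
(t-l)\,l(l-1)+l(l-1)(l-2)=(t-2)\,l(l-1)
$$

to $\sum_H[\Psi(\mathcal H\setminus H)+\Psi(\mathcal H^H)]$. Thus $(t-2)Z(\mathcal H)\le10(t-2)\Psi(\mathcal H)$, and $t\ge3$. ∎

### 2.3 Proof of Theorem 1

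We may assume that only step 1 of the rule prunes. Write $N=N(A)$.

**Step 1: Passing to a simple arrangement.** Variables with a constant score are forced at the root. Let $E$ be the set of the other regime variables, and let $K=|E|\le2n$. Each $h\in E$ has a nonconstant affine function $\psi_h$ such that the pattern of $u$ sets $h$ to one exactly when $\psi_h(u)>0$.

Choose one point for each pattern that occurs. Choose $\varepsilon_h>0$ smaller than all positive values of $\psi_h$ at these points, and let $H_h=\{u:\psi_h(u)=\varepsilon_h\}$. A dependent family of these hyperplanes has a common point only if $\varepsilon$ satisfies a nontrivial affine equation. We can therefore choose $\varepsilon$ so that $\mathcal H=\{H_h:h\in E\}$ is simple.

Every pattern is the sign vector of a cell of $\mathcal H$. Each row of $A$ supplies at most two hyperplanes, which are parallel. So $\mathcal H$ has at most $N$ independent sets, and there are at most $N$ patterns. For $S\subseteq E$, let $\mathcal H_S$ be the corresponding subarrangement.

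**Step 2: Charging the forced branchings.** Call an internal node *forcing* if it is handled by step 2 of the rule, and *splitting* otherwise. A forcing node has one child with an unchanged region and one pruned child. Both children of a splitting node have nonempty regions. The leaves with nonempty regions correspond to the patterns, so there are at most $N-1$ splitting nodes.

Let $X$ count the pairs $(w,h')$ in which $w$ is a splitting node and $h'$ is a variable unfixed at $w$, other than its branching variable.

At most $2n$ forcing nodes have no splitting ancestor. Every other forcing node lies on one of two chains that start at the children of its nearest splitting ancestor. No variable repeats on a chain, so there are at most $2X$ such nodes. The total number of nodes is at most

$$
1+2\,(N-1+2n+2X)\le2N+4n+4X. \tag{5}
$$

Regions do not change along a chain. Tests are therefore needed only at the root and at children of splitting nodes, and there are at most $4n+4X$ of them.

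**Step 3: Turning pairs into facets.** Let $\pi(1),\dots,\pi(K)$ be the induced order on $E$, which is uniformly random. Fix $2\le t\le K$, and put $S=\{\pi(1),\dots,\pi(t-2)\}$ and $h=\pi(t-1)$.

If a splitting node $w$ branches on $h$, all of $S$ is fixed at $w$. These values specify a cell $C_w$ of $\mathcal H_S$. Two different such nodes specify different cells. Indeed, neither is an ancestor of the other, and their last common ancestor is a splitting node at which $h$ is unfixed but not chosen. That ancestor branches on a variable of $S$.

Let $(w,h')$ be counted by $X$. Neither $h$ nor $h'$ is forced at $w$, so by Step 1 both $H_h$ and $H_{h'}$ cross $C_w$. Choose

$$
p\in(C_w\cap H_h)\setminus H_{h'},\qquad p'\in(C_w\cap H_{h'})\setminus H_h.
$$

The open segment from $p$ to $p'$ lies in one cell of $\mathcal H_{S\cup\{h,h'\}}$ inside $C_w$. The points $p$ and $p'$ show that both $H_h$ and $H_{h'}$ bound this cell. For given $h'$, the number of pairs $(w,h')$ with $w$ branching on $h$ is thus at most the number of cells of $\mathcal H_{S\cup\{h,h'\}}$ bounded by both hyperplanes.

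**Step 4: Averaging.** There are $K-t+1$ possible positions for $h'$. By symmetry, the last cell count has the same expectation for each of them, so take $h'=\pi(t)$. Given $T_t=\{\pi(1),\dots,\pi(t)\}$, the pair $(h,h')$ is uniform among the $t(t-1)$ ordered pairs of distinct elements of $T_t$. By Lemma 2,

$$
\mathbb EX\le\sum_{t=2}^K\frac{K-t+1}{t(t-1)}\,\mathbb EZ(\mathcal H_{T_t})
\le\sum_{t=2}^K\frac{K-t+1}{t(t-1)}\Big(10\,\mathbb E\Psi(\mathcal H_{T_t})+2(t-1)\Big).
$$

An independent set of size $l\ge2$ lies in $T_t$ with probability $\binom tl/\binom Kl$. Its total contribution to the right-hand side is

$$
10\sum_{t=2}^K\frac{K-t+1}{t(t-1)}\,l(l-1)\frac{\binom tl}{\binom Kl}
=\frac{10}{\binom Kl}\sum_{t=2}^K(K-t+1)\binom{t-2}{l-2}=10.
$$

The last sum counts the $l$-subsets of $\{1,\dots,K\}$ by their second largest element $t-1$.

The remaining terms sum to at most $2K\sum_{t=2}^K1/t\le4n\ln(2n)$. Hence $\mathbb EX\le10N+4n\ln(2n)$, and Step 2 completes the proof. ∎

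**Remark 2 (Role of the rule).** Consider feasibility pruning alone. Without step 2 of the rule, generic data in (1) give $\Theta(k^m)$ nonempty regions at depth $k$, hence $\Theta(n^{m+1})$ nodes. The earlier bound therefore cannot be improved for all rules at once. If forced variables are fixed free of charge, a bound of $2N-1$ nodes is immediate, but it leaves the fixings and tests uncounted. Theorem 1 pays for both.

## 3 Quadratic Programs with Indicators

### 3.1 Unbalanced Bipartite Structure

A *regime tree* is a complete branch-and-bound tree for CORe in which each branching is on some $z_i$, $z_i^+$ or $z_i^-$, or on the three regimes of one coordinate. It may prune by infeasibility, empty region, integrality or bound, with $\mathrm{OPT}$ known in advance. A solution is *strict* if none of its scores equals a threshold.

**Lemma 3.** *Consider a regime tree for (1) or (2).*

*(i) If a strict optimal solution has $z_i=1$, and $\lambda_i>0$, then some branching on its path fixes one of $z_i,z_i^+,z_i^-$ to one.*

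*(ii) Let coordinates $1,\dots,k$ have positive penalties. Suppose there are strict optimal solutions $s^1,\dots,s^k$ such that each coordinate $i\le k$ is off in $s^i$ and on in all the others. Then the tree has at least $k\log_3k$ internal nodes.*

*Proof.* (i) The leaf containing the solution is feasible and has a nonempty region, so its relaxation value is at least $\mathrm{OPT}$. Say $z_i^+=1$; the other case is symmetric. If no such fixing occurs, decrease $z_i^+$ and $z_i$ by a small $\epsilon>0$ and leave everything else unchanged. Constraints (4) still hold, because $g_i^0=0\in[\epsilon\alpha_i,\epsilon\beta_i]$ and $0\le\beta_i\le g_i^+<U_i$. The objective drops by $\epsilon\lambda_i$, a contradiction.

(ii) By (i), the solutions lie in different leaves. Call a node a *fork* if at least two of its children contain one of them. Let $p_i$ be the number of forks on the path of $s^i$. Kraft's inequality gives $\sum_i3^{-p_i}\le1$, so $\sum_ip_i\ge k\log_3k$ by convexity.

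At each fork on the path of $s^i$, some $s^j$ leaves that path. The path of $s^i$ never fixes a variable of coordinate $i$ to one. By (i), the path of $s^j$ branches on coordinate $i$ at this fork or after leaving it. Different forks give different nodes in this way. Thus at least $p_i$ nodes branch on coordinate $i$, and summing over $i$ proves the claim. ∎

Let $\kappa(F)$ be the number of sets of rows that form a basis of the row space of $F$. Let $T(F)$ be the size of a smallest regime tree, maximized over all instances of (1) with coupling matrix $F$.

**Theorem 2.** *For every matrix $F$ of rank $r$ without zero rows,*

$$
T(F)=\Theta\big(\kappa(F)+n\log n\big),
$$

*with constants depending only on $r$. In particular, the worst case for (1) is $\Theta(n^m)$ for fixed $m\ge2$, and $\Theta(n\log n)$ for $m=1$.*

*Proof.* Every independent set lies in a basis, so $N(F)\le3^r\kappa(F)$. Theorem 1 gives the upper bound.

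For the lower bound, choose $\rho\in\mathbb R^n$ so that $F_Jy=\rho_J$ is inconsistent for every dependent set of rows $J$. This excludes only finitely many proper subspaces. Choose $\bar\lambda>0$ such that $\min_y\frac12\|F_Jy-\rho_J\|^2>n\bar\lambda$ for all such $J$. Consider the instance of (1) with objective

$$
\tfrac12\|Fy+x-\rho\|^2+\bar\lambda\sum_iz_i.
$$

If the set of off coordinates is $J$, the best value is

$$
\min_y\tfrac12\|F_Jy-\rho_J\|^2+\bar\lambda(n-|J|).
$$

The optimal sets $J$ are therefore exactly the bases.

The corresponding solutions are strict. Their off scores are zero, and an on score at a threshold would yield an optimal solution with a dependent off set. By Lemma 3(i), different bases lie in different leaves. Hence $T(F)\ge\kappa(F)$.

Suppose that $k>n/2$ rows are pairwise parallel. Extend one of them to a basis and exchange it for each of the others. Lemma 3(ii) applies to these $k$ bases and gives $\Omega(n\log n)$ nodes.

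Otherwise there are at least $n^2/4$ independent pairs of rows. Each lies in a basis, so $\kappa(F)\ge n^2/(2r^2)$, which again gives $\Omega(n\log n)$. ∎

### 3.2 Stronger Formulations and General Branching

The following instance has a star as its sparsity graph and many optimal solutions.

**Lemma 4.** *Let $0\le k\le n$, $\gamma=1/(4n^2)$ and $\lambda_i=\gamma i^2/(2+2\gamma)$. The problem*

$$
\min_{y\in\mathbb R,\ x\in\mathbb R^k,\ z\in\{0,1\}^k}\ \frac\gamma2y^2+\sum_{i=1}^k\Big(\tfrac12(y+x_i-i)^2+\lambda_iz_i\Big)\quad\text{s.t. }x_i(1-z_i)=0\ \ \forall i \tag{6}
$$

*has a positive definite Hessian and exactly $k+1$ optimal solutions $s^0,\dots,s^k$, all strict. In $s^j$, we have $y=\bar y_j:=j/(1+\gamma)$, coordinate $j$ is off if $j\ge1$, and every other coordinate is on with $x_i=i-\bar y_j$.*

*Proof.* The form $\gamma y^2+\sum_i(y+x_i)^2$ is positive definite. Minimizing out $x$ and $z$ leaves

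$$
\tfrac\gamma2y^2+\sum_i\min\{\tfrac12(y-i)^2,\lambda_i\}.
$$

Let $\tau_i=\sqrt{2\lambda_i}=i\sqrt{\gamma/(1+\gamma)}<\frac12$ and $\Lambda=\sum_i\lambda_i$. The intervals $[i-\tau_i,i+\tau_i]$ are disjoint and avoid $0$.

Outside these intervals the value is $\Lambda+\gamma y^2/2$. In the $i$th interval it is

$$
\Lambda-\lambda_i+\tfrac\gamma2y^2+\tfrac12(y-i)^2=\Lambda+\tfrac{1+\gamma}2(y-\bar y_i)^2.
$$

Finally, $0<i-\bar y_i=i\gamma/(1+\gamma)<\tau_i$ for $i\ge1$, so $\bar y_i$ is interior to its interval. ∎

We now allow a much larger class of trees. Write $v=(x,y)$ and let $W$ be the Hessian of (1). Fix $\delta\in\mathbb R^n_+$ with $R=W-\operatorname{diag}(\delta,0)\succeq0$. A *general tree* minimizes

$$
\tfrac12v^\top Rv+\chi
$$

over a convex set at each node, where $\chi$ is a convex function of the original and any auxiliary variables. We require only that each optimal solution be represented by a point of value $\mathrm{OPT}$ in some leaf whose relaxation value is at least $\mathrm{OPT}$.

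This permits arbitrary disjunctions and any convex constraints that retain all optimal solutions. It includes the original objective ($\delta=0$) and perspective objectives such as that of [11].

**Theorem 3.** *For all $1\le m\le n$, some instance of (1) with a positive definite Hessian requires at least $\lfloor n/m\rfloor^m$ leaves in every general tree.*

*Proof.* Sum $m$ copies of (6) in disjoint variables, with $n$ indicators in total and at least $\lfloor n/m\rfloor$ in each copy. Consider the optimal solutions that use a nonzero index in every copy. There are at least $\lfloor n/m\rfloor^m$ of them.

Let $v,v'$ be the continuous parts of two of these. After possibly exchanging them, some copy has index $j$ in $v$ and index $i$ in $v'$, with $j>i\ge1$. The entry of $R(v-v')$ in the row of $x_i$ in that copy is

$$
(\bar y_j-\bar y_i)+(1-\delta_i)(i-\bar y_j)=(i-\bar y_i)+\delta_i(\bar y_j-i)>0.
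$$

Since $R\succeq0$, it follows that $(v-v')^\top R(v-v')>0$. The midpoint of the two representing points has value at most

$$
\mathrm{OPT}-\tfrac18(v-v')^\top R(v-v')<\mathrm{OPT}.
$$

The two solutions therefore need different leaves. ∎

### 3.3 General Sparsity Graphs

The sparsity graph $\Gamma$ of (2) has an edge $ij$ whenever $i\ne j$ and $Q_{ij}\ne0$. A *star partition* divides its vertices into parts, each containing a vertex adjacent to the rest of that part. Singletons are allowed. Let $\sigma(\Gamma)$ be the largest product of the part sizes, and let $\mu(\Gamma)$ be the size of a smallest vertex cover.

**Theorem 4.** *Let $\Gamma$ be a graph on $n$ vertices, and write $\sigma=\sigma(\Gamma)$ and $\mu=\mu(\Gamma)$.*

*(i) On every instance of (2) with sparsity graph $\Gamma$, the expected number of nodes generated by the rule is at most*

$$
42\,(3e^2)^\mu\sigma+O(n\log n)\le42\,\sigma^{10}+O(n\log n).
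$$

*(ii) Some instance with $Q\succ0$ and sparsity graph $\Gamma$ requires at least $\sigma$ leaves. This holds even with arbitrary disjunctions and convex cuts that are valid for the feasible set of CORe.*

*Proof.* (i) Let $V_0$ be a smallest vertex cover. We use a balanced assignment, as in the theory of semi-matchings [9]. Assign every nonisolated vertex outside $V_0$ to a neighbor so as to maximize

$$
P=\prod_{j\in V_0}(1+k_j),
$$

where $k_j$ counts the vertices assigned to $j$. This gives a star partition, so $P\le\sigma$.

Give a vertex $i$ assigned to $j$ the weight $\omega_i=1/k_j$. The weights sum to at most $\mu$. If $j'$ is any neighbor of $i$, then $k_j\le1+k_{j'}$, since otherwise reassigning $i$ would increase $P$.

Let $I$ be an independent set of rows of $A$ that avoids $V_0$. These rows contain a nonsingular $|I|\times|I|$ submatrix, so the vertices of $I$ can be matched to distinct neighbors in $V_0$. Hence $\prod_{i\in I}\omega_i\ge1/P$. Summing over such sets,

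$$
\sum_I2^{|I|}\le P\sum_I\prod_{i\in I}2\omega_i\le P\prod_i(1+2\omega_i)\le\sigma e^{2\mu}.
$$

Allowing rows in $V_0$ multiplies this by at most $3^\mu$. Thus $N(A)\le(3e^2)^\mu\sigma$, and Theorem 1 applies.

A maximal matching has at least $\mu/2$ edges, so $\sigma\ge2^{\mu/2}$. Since $3e^2<2^{9/2}$, we get $(3e^2)^\mu\le\sigma^9$.

(ii) Put a copy of (6) on each part of an optimal star partition. Use $y+1$ as the variable at the center, with an indicator of penalty zero. This variable is positive in every optimal solution. It is therefore on, and its score differs from its threshold $0$.

We obtain an instance of (2) with $Q\succ0$ and exactly $\sigma$ optimal solutions. They are strict and have distinct continuous parts. By strict convexity, the midpoint of any two has value below $\mathrm{OPT}$.

Now set $Q_{ij}=Q_{ji}=\eta$ on the unused edges of $\Gamma$. For small $\eta>0$, we still have $Q\succ0$. For each of the $\sigma$ supports, minimize the new objective with that support fixed. These minimizers and $\mathrm{OPT}$ depend continuously on $\eta$.

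The minimizers are stationary in their on coordinates. For small $\eta$, they retain the strict threshold inequalities and bounds, so they are feasible for CORe. Each thus lies in a leaf with relaxation value at least $\mathrm{OPT}$. Their pairwise midpoints still have value below $\mathrm{OPT}$, so these leaves are distinct. ∎

**Corollary 1.** *A family of sparsity graphs admits polynomial-size CORe trees for all instances if and only if $\sigma$ is polynomially bounded on it. For a family closed under induced subgraphs, this holds if and only if $\mu$ is bounded.*

*Proof.* The first claim follows from Theorem 4. Every part with at least two vertices meets every vertex cover, so $\sigma\le n^\mu$. If $\mu$ is unbounded, the family contains matchings with arbitrarily many edges $\nu$. Their $2\nu$ vertices induce graphs with $\sigma\ge2^\nu$. ∎

**Star graphs.** Here $N(A)=O(n)$. Apply Lemma 3(ii) to (6), with the center treated as in the proof of Theorem 4(ii). Together with Theorem 1, this shows that the worst-case size of a smallest regime tree is $\Theta(n\log n)$. The $O(n)$ bound in [14, Proposition 2] therefore holds only if forced regimes are fixed without branching. Its proof bounds the internal nodes by the feasible leaves, which omits nodes with a single feasible child.

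**Path graphs.** Cutting a path into triples gives $\sigma\ge3^{\lfloor n/3\rfloor}=\Omega(1.44^n)$. Proposition 3 of [14] exhibits about $1.32^n$ feasible assignments, which pruning by bound might avoid. The bound from Theorem 4 holds with such pruning.

## 4 Robust Single-Index Models

**Corollary 2.** *For fixed $d\ge2$, the rule generates $O(n^d)$ nodes in expectation on every instance of (3), including robust logistic regression. The exponent is optimal already for penalized least trimmed squares with observation-dependent penalties, even among general trees.*

*Proof.* The score matrix has rank at most $d$, so Theorem 1 gives the upper bound.

With responses $r$ and covariate matrix $\Phi$, the indicator form of penalized least trimmed squares [14] has objective

$$
\tfrac12\|\Phi\theta+x-r\|^2+\tfrac1d\|\theta\|^2+\lambda^\top z.
$$

Take the instance of Theorem 3 with $m=d$, and substitute $y=\sqrt{2/(\gamma d)}\,\theta_j$ in the $j$th copy. The result has exactly this form, so it requires $\lfloor n/d\rfloor^d$ leaves. ∎

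## 5 Conclusion

For $m\ge2$, the optimal worst-case exponent of CORe trees is $m$. It is attained by branching on forced variables first and on the others in random order. For general sparsity graphs, star partitions determine whether polynomial-size trees always exist.

Three questions remain open. The first is whether the bound can be attained by branching on fractional variables only. The second is whether a good order, which exists for each instance by Theorem 1, can be found deterministically at comparable cost. The third is to reduce the factor $(3e^2)^\mu$ in Theorem 4.

## Appendix A: An Exact Algorithm for Unbalanced Bipartite Structure

Theorem 1 and Corollary 1 of [14] solve (1) in $O(n^{m+1})$ time and memory. For dense $F$ and $m\ge2$, time $O(n^m)$ follows from standard arrangement traversal with incremental updates [7, 10]. The version below also exploits sparsity. We work in the real RAM model with square roots.

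**Proposition 1.** *Fix $m$, and let $\Delta_j$ count the nonzeros in column $j$ of $F$. Problem (1) can be solved in $O(\prod_j(1+\Delta_j)+n\log n)$ time and $O(n^2)$ memory. With an additional factor $\log n$ in time, $O(n)$ memory suffices.*

*Proof.* If the set of on coordinates is $S$, the best value is the minimum of the convex quadratic

$$
q_S(y)=\tfrac12y^\top Gy+b^\top y+\sum_{i\in S}\Big(\lambda_i-\frac{g_i(y)^2}{2D_{ii}}\Big).
$$

Changing one element of $S$ and minimizing again takes $O(1)$ operations. By Lemma 1, it suffices to do this for every cell of the arrangement in Step 1 of Section 2.3. We store the best $y$ and recover $x,z$ by thresholding.

Number the hyperplanes and take $\varepsilon_h=\epsilon^h$ for a symbolic infinitesimal $\epsilon>0$. These shifts satisfy the conditions of Step 1. Each comparison asks for the sign of a polynomial in $\epsilon$ with $O(1)$ terms.

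Zero rows of $F$ have fixed regimes and are processed once. For the enumeration, retain only $r=\operatorname{rank}F$ independent columns, which leaves the set of score vectors unchanged. The case $r=0$ is trivial, and $r=1$ needs one sort and one scan. Suppose $r\ge2$ and $\Delta_1\ge\dots\ge\Delta_r$.

Let $E_j$ consist of the $2\Delta_j$ hyperplanes with a nonzero $j$th coefficient. There are $O(\Delta_1)$ hyperplanes in total. Every cell has a vertex. The $r$ hyperplanes through that vertex have a nonzero determinant, so they can be labeled with $H_j\in E_j$.

For each independent tuple $(H_2,\dots,H_r)\in E_2\times\dots\times E_r$, walk along its line of intersection. Maintain $q_S$, and evaluate the $2^r$ cells at each vertex. This visits every cell. Apart from ordering the crossings, each line costs $O(\Delta_1)$. Sorting separately on each line proves the second claim.

To avoid these sorts, group the tuples by $(H_3,\dots,H_r)$. In the corresponding plane, $E_2\cup\dots\cup E_r$ cuts out $O(\Delta_2)$ lines. An arrangement of $s$ lines, including the order of crossings on each, can be built in $O(s^2)$ time and memory [3, 7].

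All other hyperplanes have the form $y_1=\text{constant}$. Sort them once, and merge them into the order on each line in $O(\Delta_1)$ time. Each of the $O(\Delta_3\cdots\Delta_r)$ planes then costs $O(\Delta_2^2+\Delta_1\Delta_2)=O(\Delta_1\Delta_2)$, which proves the first claim. ∎
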